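# Bayes-Optimal RL up to an Additive Constant using Local Stopping Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact model-based Bayesian Reinforcement Learning (BRL) plans over the joint belief about all state-action pairs. Optimistic algorithms such as BOLT replace this with a correction computed for one pair at a time, but their guarantees exempt more steps than the horizon contains. We show that treating pairs separately need cost only a constant. The setting is uniformly ergodic MDPs with independent Gaussian priors on rewards and log-concave priors on transitions. There the optimal Bayesian regret is a sum of one-pair optimal stopping risks, up to an error independent of the horizon. We give an algorithm, AUDIT, whose total expected reward is within $\mathrm{poly}(S,A,D)$ of the Bayes-optimal value for every horizon and every discount factor. Here $S$ and $A$ count states and actions, and $D$ bounds hitting times. AUDIT runs in polynomial time when each pair has boundedly many uncertain transition probabilities.

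## 1. Introduction

An agent with a prior over its environment has a well-defined best way to explore, the Bayes-optimal strategy. Dynamic programming for it involves a number of beliefs exponential in the number of state-action pairs. Three kinds of guarantee are known for cheaper strategies over a horizon $T$.

**Index** policies are exactly optimal for discounted bandits (Gittins, 1979). This does not extend to finite horizons or to MDPs. Duff & Barto (1997) and Meuleau & Bourgine (1999) used local bandit computations in MDPs as heuristics.

**Regret** bounds compare the agent with one that knows the model. They are of order $\sqrt T$ for general priors (Osband et al., 2013; Goo & Hong, 2026). For bandits with regular priors, the optimal Bayesian regret grows as $\log^2T$. Lai (1987) attains its leading constant, which leaves a gap of $o(\log^2T)$ to the Bayes-optimal value.

**Near-Bayesian** algorithms are $\epsilon$-close to Bayes-optimal in all but polynomially many steps (Kolter & Ng, 2009; Araya-López et al., 2012). The bound on those steps exceeds $T$, so it says nothing about the value obtained from the start.

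BOLT (Araya-López et al., 2012) belongs to the last group. It rests on the idea that looking ahead over beliefs can be replaced by a *local* boost to each pair, and its authors suggested making that boost dynamic. We ask how much a local method must lose when its treatment of each pair is chosen well. For the priors considered here, the loss is bounded independently of $T$, although the regret itself diverges. We know of no earlier bound of this kind, even for finite-horizon bandits with a polynomial-time algorithm.

Section 2 gives the setting and Section 3 defines the local problems. Section 4 presents AUDIT. Section 5 proves that no strategy beats the sum of the local risks by more than a constant, and that AUDIT attains this sum up to a constant.

Several ideas are borrowed. Regret is written as a sum of gaps, as in Burnetas & Katehakis (1997). Our screening routine adapts action elimination (Even-Dar et al., 2006; Auer & Ortner, 2010). Revealing information to bound the optimal value is a standard relaxation (Brown et al., 2010). The closest result in spirit is Lorden's (1967) bounded excess risk for sequential tests with an indifference zone.

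## 2. Background

### 2.1. Reinforcement Learning

There are $S$ states and $A\ge2$ actions. Each *pair* $i=(s,a)$ has an unknown *row* $\mu_i=(r_i,P_i)$. Playing $i$ gives a reward distributed as $\mathcal N(r_i,1)$ and, independently, a next state drawn from $P_i$. A *policy* is stationary and deterministic, and is identified with its set of pairs. A *strategy* may use the whole history.

The agent acts for an independent lifetime $\mathcal T$ with mean $T\ge2$. Either $\mathcal T=T$, or $\Pr(\mathcal T>t)=\gamma^t$ and $T=1/(1-\gamma)$. The second case is the discounted criterion. The Bayesian value of a strategy $\sigma$ is
$$\mathbb V^\sigma=E\sum_{t<\mathcal T}r_{i_t},\qquad \mathbb V^*=\sup_\sigma\mathbb V^\sigma ,$$
where the expectation includes the prior. Values are not normalized by $T$.

### 2.2. Priors

**(A1)** All the $r_i$ and $P_i$ are independent. Each $r_i$ is Gaussian with variance 1 and mean in $[-1,1]$. Each $P_i$ has a log-concave law, possibly a point mass, with support $\mathcal P_i$.

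**(A2)** Whenever $P_i\in\mathcal P_i$ for all $i$, all expected hitting and return times of all policies are at most $D$.

One example is the flat Dirichlet prior conditioned on all probabilities being at least $p$, with $D=1/p$. Another is a Dirichlet prior with pseudo-counts at least 1 on a known set of successors, mixed with a uniform restart of probability $p$, with $D=S/p$. The case $S=1$ is the Gaussian bandit. We write $Q=SAD$.

Hitting times are maximized by policies, so (A2) holds for all strategies. By Markov's inequality, a hitting time then exceeds $2Dl$ with probability at most $2^{-l}$.

Attach to each pair an infinite list of observations, whose $n$-th entry is read at its $n$-th play. For a fixed pair $i$, let $\mathcal F_n$ be generated by the other rows, their entire lists, any auxiliary randomness, and the first $n$ entries for $i$. The number of plays of $i$ up to any time determined by the history is an $(\mathcal F_n)$-stopping time. Given $\mathcal F_n$, the row $\mu_i$ has its ordinary posterior: $P_i$ is log-concave, and $r_i$ is an independent Gaussian with standard deviation $\beta_n=(n+1)^{-1/2}$.

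### 2.3. Gains and Gaps

Let $g^\pi,h^\pi$ be the gain and bias of a policy, and $g,h$ those of the optimal policy $\pi^*$ (Puterman, 1994). The *gap* of $i=(s,a)$ is
$$\Delta_i=g+h(s)-r_i-P_i\cdot h\ \ge0 .$$
Rewards have densities, so optimal policies are almost surely unique. Let $\Delta_{\min}$ be the smallest positive gap.

With $\|r\|=\max_i|r_i|$, every bias has span at most $2D\|r\|$. Put $\mathrm{Reg}(\sigma)=E\sum_{t<\mathcal T}\Delta_{i_t}$. Telescoping $h$ gives
$$\big|\,T\,Eg-\mathbb V^\sigma-\mathrm{Reg}(\sigma)\big|\le 2D\,E\|r\|. \tag{1}$$

## 3. Local Stopping Problems

Fix a policy $\pi$ and a pair $i=(s,a)\notin\pi$. Let $u^\pi(x)$ be the expected time to hit $s$ from $x$, with $u^\pi(s)=0$. Define
$$X_i^\pi=r_i-g^\pi+P_i\cdot h^\pi-h^\pi(s),\qquad L_i^\pi=\frac{(X_i^\pi)^+}{1+P_i\cdot u^\pi}.$$
Here $X_i^\pi$ is the advantage of $i$. The denominator is a return time and lies in $[1,D]$. By renewal, $L_i^\pi$ is the gain won by switching $\pi$ to $i$, when that helps.

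**Definition 3.1.** *In the local problem for $(i,\pi)$ with cap $M$, the rows of $\pi$ are known. After $n<M$ observations of $i$, one either pays $X^-$ and reads another, or stops and pays $TL$. At count $M$ the problem ends at no further cost. Payments are not observed.*

With $m(n)=E[TL\mid\mathcal F_n]$, the optimal remaining risk is
$$R^M(n)=\min\big\{m(n),\ E[X^-+R^M(n+1)\mid\mathcal F_n]\big\},\qquad R^M(n)=0\ \text{ for } n\ge M .$$
It is nondecreasing in $M$.

**Definition 3.2.** *Let $\pi^{-i}$ be the optimal policy when pair $i$ is removed, and let $K=\lfloor\log_2T\rfloor$. Write $X_i,L_i,R_i$ for the local problem for $(i,\pi^{-i})$ with cap $2^K$. The local risk of $i$ is $\rho_i=E\,R_i(0)$.*

## 4. A Local BRL Algorithm

The local problems presuppose a known reference policy. AUDIT finds one cheaply, at modest confidence, and then lets the local problems decide how much more each rejected pair should be explored.

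### 4.1. Screening

SCREEN works in rounds $k=1,2,\dots$. Each round starts with all pairs active and has phases $j=0,\dots,k$. In phase $j$ it does the following.

1. Collect $2^j$ new observations of each active pair, travelling with active actions only.
2. Estimate each active row by its mean reward and by the point of $\mathcal P_i$ nearest in $\ell_1$ to its transition frequencies.
3. Deactivate the pairs whose gap, in the estimated MDP of active pairs, exceeds $\varepsilon_{k,j}=Q^3(k-j+1)^22^{-j/2}$.

### 4.2. Auditing

For $1\le k\le K$, set
$$d_k=K-k+2,\quad \Lambda_k=(Qd_k)^{20},\quad y_k=2^{k/2}\Lambda_k^{-4},\quad M_k=\lceil\Lambda_k^2y_k^2\rceil .$$
Round $k$ is *decisive* if $y_k\ge1$ and only one policy is active after phase $j_k=\lfloor2\log_2y_k\rfloor$. AUDIT has three stages.

**Stage 1.** Run SCREEN until the end of the first decisive round, or of round $K$. Let $N_i$ be the number of plays of $i$ so far.

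**Stage 2.** Suppose round $k$ was decisive, with policy $\pi$. For each $i\notin\pi$, form the local problem for $(i,\pi)$ with cap $M_k$, using the last-phase estimates of the rows of $\pi$. Starting from count $N_i$, follow a rule whose risk is within 1 of optimal. Travel with $\pi$.

**Stage 3.** If every $i\notin\pi$ stopped below the cap, follow $\pi$ forever. Otherwise, or if no round was decisive, restart SCREEN and run it forever.

Suppose each $P_i$ has at most $B$ uncertain coordinates. A local problem then has as its state $n$, $B$ counts and the posterior mean of $r_i$. Its value is $2T$-Lipschitz in that mean, so a grid of inverse-polynomial mesh gives the required accuracy. Counting $B$-dimensional posterior integrals and projections as elementary operations, AUDIT takes time $\mathrm{poly}(S,A,D)\,T^{O(B+1)}$ per step. For the joint problem, the exponent of $T$ is proportional to $SA$.

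## 5. Analysis of AUDIT

**Theorem 5.1** (Locality Costs a Constant). *There is an absolute constant $C$ such that, under (A1) and (A2), for both criteria and every $T\ge2$,*
$$\Big|\,\mathbb V^*-\Big(T\,Eg-\sum_i\rho_i\Big)\Big|\le (SAD)^C\qquad\text{and}\qquad \mathbb V^{\rm AUDIT}\ge\mathbb V^*-(SAD)^C .$$
[Proof in Section 5.5]

**Corollary 5.2** (No Exceptional Steps). *In the discounted case, with probability at least $1-\delta$, the Bayesian value of AUDIT is within $4(SAD)^C/\delta$ of optimal at every step $t\le T$.*

*Proof.* Let $\Gamma_t$ be the shortfall at step $t$. By the Bellman equation, $\gamma^t\Gamma_t$ is a nonnegative supermartingale. Apply Ville's inequality and $\gamma^T\ge1/4$. □

### 5.1. Basic Estimates

From now on $C$ is an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Q^Cb$. A nonnegative variable is *negligible* if its expectation is $\lesssim1$. Orders $p$ of moments are fixed, so constants may depend on them.

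Let $\kappa=Qe^{\|r\|}$, and let $\kappa_i$ be the same with $r_i$ omitted. Then $E\kappa^C\lesssim1$, and all spans, gaps and advantages are at most $\kappa^C$ in absolute value. Define
$$\bar x=\max(|x|,T^{-1/2}),\qquad \lambda(x)=1+\log(T\bar x^2),\qquad \psi_p(x)=\lambda(x)^p/\bar x .$$
We use the following elementary facts, for $p\ge0$ and fixed $c>0$:

- $\lambda(ax)\le\lambda(x)+2\log^+a$.
- $\psi_p$ decreases in $|x|$ up to a constant factor, and $\int_0^a\psi_p\le C\lambda(a)^{p+1}$.
- $\int_{\mathbb R}\psi_{-2}\le C$, and $\psi_p(x)(T\bar x^2)^{-c}\le C\psi_{-2}(x)$.

A pair with gap $x$ costs about $\psi_1(x)$, whose integral diverges with $T$. The proof reduces the error terms to $\psi_{-2}$.

Let $G_i\in(0,\infty]$ be the smallest positive gap in the MDP without $i$, and put $c_i=G_i/(8D)$. Call $i$ *critical* if $0<X_i\le c_i$.

**Lemma 5.3.**

*(a) Suppose each row changes by at most $z$ in $\ell_1$, staying in its support. Then gains, biases (in span), gaps and hitting times change by at most $4D^2(1+\|r\|)z$. This also holds with restricted action sets.*

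*(b) $\Delta_i=X_i^-$, and at most one pair is critical. If $i$ is critical, then $\pi^*$ is $\pi^{-i}$ switched to $i$, and $\Delta_{\min}\ge X_i/D$.*

*(c) For $F\ge0$, $t>0$ and $p\ge0$,*
$$E[\kappa^CF(X_i)]\lesssim\int F,\qquad E[\kappa^C\min(1,t/\Delta_{\min})^2]\lesssim t, \tag{2}$$
$$E\Big[\kappa^C\psi_p(X_i)\min\Big(1,\frac{|X_i|}{\lambda(X_i)^p\,G_i}\Big)^2\Big]\lesssim1 . \tag{3}$$

*Proof.* (a) Suppose $(g,h)$ solves the optimality equation of another model with residual at most $\epsilon$. Then the gains differ by at most $\epsilon$. Summing residuals up to a hitting time shows that the biases differ by at most $2D\epsilon$ in span. Here $\epsilon\le(1+D\|r\|)z$, and the bound on gaps follows. The hitting-time equations have residual at most $Dz$, so hitting times change by at most $D^2z$.

(b) If $X_i<0$, the gain and bias of $\pi^{-i}$ solve the full optimality equation, so $\Delta_i=-X_i$. If $X_i>0$, then $g>g^{\pi^{-i}}$, so $\pi^*$ uses $i$.

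Let $i=(s,a)$ be critical. Adding $i$ creates a residual $X_i$, so the other gaps move by at most $3DX_i$. Pairs outside $\pi^{-i}\cup\{i\}$ keep gaps of at least $5DX_i$, which identifies $\pi^*$. The displaced pair at $s$ has gap at most $3DX_i$ and at least $g-g^{\pi^{-i}}=L_i\ge X_i/D$. It is therefore the unique pair with gap $\Delta_{\min}$, and this determines $i$.

(c) We have $X_i=r_i+b$, with $b$ independent of $r_i$ and $|b|\le\kappa_i^C$. The density of $r_i$ times $e^{C|r_i|}$ is at most $C/(1+r_i^2)$. Hence
$$E[\kappa^CF(X_i,G_i)]\lesssim E\Big[\kappa_i^C\int \frac{F(x,G_i)}{1+x^2}\,dx\Big]. \tag{4}$$
This gives the first bound in (2). Since $\Delta_{\min}$ is one of the $|X_j|$, it also gives $E[\kappa^C1\{\Delta_{\min}\le t\}]\lesssim t$. The same argument without pair $i$ gives
$$E[\kappa_i^C1\{G_i\le t\}]\lesssim t. \tag{5}$$
Integrating these tails gives the second bound in (2) and its analogue for $G_i$. Inserting that analogue in (4) gives (3). □

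### 5.2. The Local Problem

**Lemma 5.4** (A Safe Rule). *Consider a local problem with cap $M\le T$, and let $v=1+\mathrm{span}(h^\pi)$. There is a rule $\bar\tau\le M$ such that, given the true row,*
$$TX\Pr(\bar\tau<M)\le C\min\{v^8\psi_{-2}(X),\,v\sqrt M\}\quad\text{if }X>0,$$
$$\|\bar\tau\|_p\le C\big(1+v^2\lambda(X)/\bar X^2\big)\quad\text{if }X<0 .$$
*Consequently, with $\chi=Cv^8\psi_{-2}(X)+C|X|$,*
$$R^M(n)\le E\big[Cv^2\psi_1(X)1\{X<0\}+\chi\mid\mathcal F_n\big], \tag{6}$$
$$R^M(n)\le Cv^2\lambda(M^{-1/2})\sqrt M+C\,E[\,|X|\mid\mathcal F_n]. \tag{7}$$

*Proof.* Each observation gives an unbiased $v$-sub-Gaussian estimate of $X$. Stop at the first power of two $n<M$ at which the average is below $-v\sqrt{8\log(eT/n)/n}$.

If $X>0$, the rule stops at $n$ with probability at most $(n/T)^4e^{-nX^2/2v^2}$. Sum this over powers of two. If $X<0$, it continues past a power of two $n\ge32v^2\lambda(X)/X^2$ with probability at most $e^{-nX^2/8v^2}$, and always $\bar\tau\le T$.

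For (6) and (7), apply the rule to the observations after the $n$-th. In (7), bound the sampling cost by $|X|M$ when $|X|\le M^{-1/2}$. □

Now fix $i$, take the problem of Definition 3.2, and drop the index. By (2), $\chi$ is negligible. For an interval $I$, put $m(n;I)=E[TL\,1\{X\in I\}\mid\mathcal F_n]$.

The next lemma says that the stopping penalty matters only when the pair is critical and its advantage is not tiny. This is what prevents the local problems from interacting.

**Lemma 5.5** (Localization).

*(a) For every stopping time $\nu$, $\big(R(\nu)-m(\nu;[0,c])\big)^+$ is negligible.*

*(b) There are $\mathcal F_n$-measurable $\omega_n>0$ such that, for every stopping time $\nu\le\bar\tau$, both of the following are negligible:*
$$\big(R(\nu)-m(\nu;[\omega_\nu,c])\big)^+,\qquad v^2\psi_1(X)\,1\big\{X<0,\ \sqrt T/\omega_\nu>3T(T\bar X^2)^{-1/8}\big\}.$$

*Proof.* Let $f=f_n$ be the posterior density of $X$. It is a log-concave law convolved with $\mathcal N(0,\beta_n^2)$, so $-(n+1)\le(\log f)''\le0$ (Prékopa, 1973, for the upper bound). Set
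$$\ell=\sup\{x\in[0,c]:f(x)\ge f(0)/e\},\qquad \ell'=\min(\ell,\beta_n),\qquad \omega_n=\frac{\ell'}{2(1+T\ell'^2)^{1/4}} .$$
Let $m^\circ$ be $m(n;[0,c])$ in case (a) and $m(n;[\omega_n,c])$ in case (b). Integrating over $[\ell/2,\ell]$ gives $m^\circ\ge Tf(0)\ell^2/(8D)$.

*The omitted penalty.* We show that $m\le(1+\theta_1+\theta_2)m^\circ$, with $\theta_1,\theta_2$ as follows.

If $\ell<c$, log-concavity gives $f(x)\le f(0)e^{-x/\ell}$ for $x\ge\ell$. The part above $c$ is then covered by $\theta_1=CD(\ell/c)^2$. If $\ell=c$, take $\theta_1=\infty$.

In case (a), take $\theta_2=0$. In case (b), note that on $[0,\ell']$ the function $\log f$ is within $1/8$ of its chord, and the chord falls by at most 1. So $f(x)\le e^2f(x')$ for $0\le x\le x'\le\ell'$. The part below $\omega_n$ is then covered by $\theta_2=CD(1+T\ell'^2)^{-1/2}$.

*The cost of continuing.* Call $x<0$ *near* if $|x|\le\ell\lambda(x)/4$, and *far* otherwise. Split the first term of (6) accordingly into $\Psi_{\rm near}+\Psi_{\rm far}$.

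A near $x$ has $|x|\le\ell\lambda(\ell)/3$. Log-concavity gives $f(x)\le f(0)e^{|x|/\ell}$ for $x<0$. Hence
$$\Psi_{\rm near}\le Cv^2f(0)e^{\lambda(\ell)/3}\lambda(\ell)^2\le Cv^2f(0)\sqrt{1+T\ell^2}\le m^\circ/2+\kappa_i^Cf(0).$$
Put $H=\kappa_i^Cf(0)+E[\chi\mid\mathcal F_n]$. Then $R\le m^\circ/2+\Psi_{\rm far}+H$, and also $R\le m$. If $R>m^\circ$, the first inequality forces $m^\circ\le2(\Psi_{\rm far}+H)$. Therefore
$$(R-m^\circ)^+\le2H+2\min(1,\theta_1+\theta_2)\,\Psi_{\rm far}. \tag{8}$$

Take $n=\nu$. Fatou's lemma and (2) give
$$E[\kappa_i^Cf_\nu(0)]\le\liminf_{t\to0}\frac{E[\kappa_i^C1\{|X|\le t\}]}{2t}\lesssim1,$$
so $H$ is negligible. When $X$ is far, $\ell\le4|X|/\lambda(X)$. The $\theta_1$ term of (8) is thus negligible by (3) with $p=1$. This proves (a).

*The lower cutoff.* Let $w=\bar X^{1/2}T^{-1/4}$. When $\ell'\ge w$, we have $\theta_2\lesssim(T\bar X^2)^{-1/4}$ and $\sqrt T/\omega_\nu\le3T(T\bar X^2)^{-1/8}$. So (b) follows once we show that $v^2\psi_1(X)1\{X<0,\ \ell'<w\}$ is negligible.

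Let $a=-(\log f)'(0)$. The curvature bound gives $1/\ell'\le1/c+\sqrt{n+1}+2a^+$. Let $\zeta=r_i-E[r_i\mid\mathcal F_n]$. Differentiating the Gaussian convolution gives $(\log f)'(X)=-(n+1)E[\zeta\mid X,\mathcal F_n]$. For $X<0$, the curvature bound then yields
$$a\le(n+1)\big(|X|+E[\,|\zeta|\mid X,\mathcal F_n]\big).$$
Thus $\ell'<w$ requires $c<2w$ or $w(\sqrt{\nu+1}+2a^+)>1/2$.

The first event contributes $\lesssim1$ by (4) and (5), because $\psi_1(X)w\le C$.

For the second, use Markov's inequality. The weight $v^2\psi_1(X)w$ is $(X,\mathcal F_\nu)$-measurable, so the inner conditional expectation can be removed. The quantity $(n+1)\zeta$ is $r_i-Er_i$ minus a sum of $n$ standard Gaussian noises. Doob's inequality and Lemma 5.4 give
$$E\big[\sqrt{\nu+1}+(\nu+1)(|X|+|\zeta|)\,\big|\,\mu\big]\le\kappa^C\psi_1(X).$$
Finally, $\psi_1^2w=\psi_2\,(T\bar X^2)^{-1/4}\le C\psi_{-2}$, and (2) applies. □

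### 5.3. No Strategy Beats the Local Risks

**Lemma 5.6** (Lower Bound). *Every strategy $\sigma$ satisfies $\sum_i\rho_i\le\mathrm{Reg}(\sigma)+Q^C$.*

*Proof.* We extract from $\sigma$ a rule for each local problem. The care lies in not charging one play twice, as exploration of a bad pair and as neglect of a good one.

Let $U$ be a time independent of the trajectory, with $\Pr(U=t)=\Pr(\mathcal T>t)/T\le1/T$. Under both criteria it can be coupled so that $U<\mathcal T$. Fix $i=(s,a)$. Let $n_U$ count its plays up to and including time $U$, and let $\nu=\min(n_U,\bar\tau)$. Then
$$\rho_i\le E[X^-\nu+R(\nu)]. \tag{9}$$

Cut the trajectory at its visits to $s$, giving an initial segment followed by excursions. Call an excursion *foreign* if it does not begin with $i$, and number the foreign excursions in order. We bound $R(\nu)$ on three $\mathcal F_\nu$-measurable events.

*Case 1: $n_U\ge\bar\tau$.* Here $R(\nu)\le m(\bar\tau)1\{\bar\tau<2^K\}$, which is negligible by Lemma 5.4 and (2).

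*Case 2: $n_U<\bar\tau$, and $U$ is not in a foreign excursion numbered above $\sqrt T/\omega_\nu$.* Use (6), so that only $X<0$ matters. By Lemma 5.5(b), we may assume that $U$ lies in one of these:

- the initial segment;
- the first $\bar\tau$ excursions that begin with $i$;
- the first $3T(T\bar X^2)^{-1/8}$ foreign excursions.

Each piece has conditional expected length at most $D$. Given $\mu$, the event therefore has probability at most $\kappa^C(T\bar X^2)^{-1/8}$. Its contribution is negligible by (2).

*Case 3: the remaining event.* By Lemma 5.5(b), we may replace $R(\nu)$ with $m(\nu;[\omega_\nu,c])$. Call a foreign excursion *late* if its number exceeds $\sqrt T/X$. The contribution is at most
$$E\big[TL\,1\{i\text{ critical},\ U\text{ in a late excursion}\}\big]=E\big[L\,1\{i\text{ critical}\}\,\#\{t<\mathcal T\text{ in late excursions}\}\big].$$

Biases telescope over a whole excursion. So a foreign excursion earns in expectation at most $g^{\pi^{-i}}$ times its expected length. Its expected sum of gaps is therefore at least $L$ times its expected length. Cutting the last excursion at $\mathcal T$ loses at most $\kappa^C$.

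At most one pair is critical. Let $Y$ be the sum of gaps incurred before $\mathcal T$ in that pair's late excursions, with $Y=0$ if no pair is critical. Put
$$W=\sum_j\Delta_j\min(\text{plays of }j\text{ before }\mathcal T,\ \bar\tau_j),\qquad \bar W=\sum_j\Delta_j\bar\tau_j .$$
Summing (9) gives $\sum_i\rho_i\le E[W+Y]+Q^C$.

The total sum of gaps is always at least $W$. Suppose a late excursion begins before $\mathcal T$. Then $\lfloor\sqrt T/X_i\rfloor$ earlier foreign excursions each began with a gap of at least $X_i/D$. The total is then at least $Y+\sqrt T/D-X_i$. In all cases,
$$W+Y\le\sum_{t<\mathcal T}\Delta_{i_t}+(\bar W-\sqrt T/D)^++\kappa^C .$$
Lastly, Lemma 5.4 and (2) give
$$E(\bar W-\sqrt T/D)^+\le\frac{D\,E\bar W^2}{\sqrt T}\lesssim\sum_jE\Big[\kappa^C\frac{\psi_1(X_j)^2}{\sqrt T}\Big]\lesssim1 .\qquad\square$$

### 5.4. Screening Is Nearly Free

Call a phase *wrong* if some estimated gap differs by more than $\varepsilon_{k,j}/2$ from the true gap in the MDP of active pairs. Let $\mathcal E_k$ be the event that some phase $j\le j_k$ of round $k$ is wrong. Put $\delta_k=CQ^3(\log\Lambda_k)^2/y_k$, with $C$ large enough that $\delta_k\ge2\varepsilon_{k,j_k}$.

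**Lemma 5.7** (Screening). *Conditionally on $\mu$:*

*(a) The number of plays of a suboptimal pair $i$ in rounds $1,\dots,k$ has $L^p$ norm at most*
$$\kappa^C\min\{2^k,\ (1+\log^+(2^k\Delta_i^2))^5/\Delta_i^2\}.$$
*The sum $J_k$ of gaps in round $k$ has $\|J_k\|_p\le\kappa^C2^{k/2}$, whatever the past. Over a lifetime, the expected sum of gaps of SCREEN is at most $\kappa^C\psi_5(\Delta_{\min})$.*

*(b) Round $k$ is not decisive with probability at most $\kappa^C\min(1,\delta_k/\Delta_{\min})^4$. The same bound holds for the probability that Stage 1 reaches round $k$.*

*(c) $\Pr(\mathcal E_k)\le\kappa^C\Lambda_k^{-p}$, whatever the past. If round $k$ is decisive and $\mathcal E_k$ fails, then $\pi=\pi^*$ and $\Delta_{\min}\ge1/y_k$.*

*Proof.* By Hoeffding's inequality and Gaussian tails, some row estimated from $n$ samples errs by more than $Sx/\sqrt n$ with probability at most $CQ^2e^{-x^2/C}$. Put $l=k-j+1$. By Lemma 5.3(a), phase $j$ is wrong with probability at most
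$$CQ^2\exp\Big(-\frac{l^4}{C(1+\|r\|)^2}\Big)\le\kappa^C2^{-pl}. \tag{10}$$
The last step uses $l^4/(Cb^2)\ge pl-C'b^{2/3}$ for $b\ge1$. The length of phase $j$ has $L^p$ norm at most $CQ2^j$.

(a) Let $j^*$ be the first phase with $2\varepsilon_{k,j}<\Delta_i$, or $k$ if there is none. Then
$$2^{j^*}\le\kappa^C(1+\log^+(2^k\Delta_i^2))^4/\Delta_i^2 . \tag{11}$$
While no phase is wrong, $\pi^*$ stays active and the restricted gaps are the true gaps. So $i$ is not played after phase $j^*$, except on an event of probability at most $\kappa^C2^{-p(k-j^*)}$. Its plays in round $k$ thus have $L^p$ norm at most $\kappa^C2^{j^*}$. All three claims follow by summation, noting that round $k$ lasts at least $2^k$ steps.

(b) The bound is trivial if $y_k<1$ or $\Delta_{\min}\le\delta_k$. Otherwise take $j^*\le j_k$ for the gap $\Delta_{\min}$. The round is decisive unless a phase $j\le j^*$ is wrong, so (10) and (11) apply. For the second claim, use $\delta_{k-1}\le C\delta_k$ and $y_1<1$.

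(c) Sum (10) over $j\le j_k$, using $2^{k-j_k}\ge\Lambda_k^8$. Off $\mathcal E_k$, every pair deactivated by phase $j_k$ has gap above $\varepsilon_{k,j_k}/2\ge1/y_k$. □

By (b) and (2),
$$E[\kappa^C1\{\text{Stage 1 reaches round }k\}]\lesssim\delta_k\lesssim d_k/y_k . \tag{12}$$

**Lemma 5.8** (Free Samples). *For every pair, $E[X_i^-N_i+R_i(N_i)]\le\rho_i+Q^C$.*

*Proof.* Drop the index and write $\lambda=\lambda(X)$. Let $\tau^*$ be an optimal rule for the local problem. Its risk is attained by running it to $\min(N,\tau^*)$ and continuing optimally. So the event $\{N\le\tau^*\}$ contributes at most $\rho$.

On $\{\tau^*<N\}$, use (6). It remains to show that
$$\big(|X|N+v^2\psi_1(X)\big)\,1\{X<0,\ \tau^*<N\}$$
is negligible. The first factor has conditional $L^2$ norm at most $\kappa^C\psi_5(X)$. By (2), we may assume $|X|\ge T^{-1/2}$.

*Suppose $NX^2>\lambda^{1/2}$.* Let $k\ge1$ be least with $2^kX^2\ge\exp(\lambda^{1/20})$. By Lemma 5.7(a) and Markov's inequality with $p=56$, the plays in rounds up to $k$ exceed $\lambda^{1/2}/X^2$ with probability at most $\kappa^C\lambda^{-14}$.

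Stage 1 can continue beyond round $k$ only if $k<K$. In that case $d_k\le2\lambda$, so $\delta_k\lesssim|X|\lambda^{-7}$. Since $\Delta_{\min}=\min(|X|,G)$, Lemma 5.7(b) bounds the probability of continuing. Cauchy–Schwarz then bounds the conditional contribution by
$$\kappa^C\psi_5(X)\big[\lambda^{-7}+\min(1,|X|\lambda^{-7}/G)^2\big],$$
which is negligible by (2) and (3).

*Suppose $NX^2\le\lambda^{1/2}$.* Then $|X|N\le\psi_1(X)$. Write $n=\tau^*$, $\beta=\beta_n$ and $\lambda_n=\lambda(\beta)$. Since $n+1\le N$, we have $X\in[-b\beta,0]$ with $b=C\lambda_n^{1/4}$. We show that the posterior at $\tau^*$ gives this interval little weight.

Let $\hat\kappa$ denote $E[\kappa^C\mid\mathcal F_n]$. Since $f_n\le1/\beta$, (6) gives $R(n)\le\hat\kappa\lambda_n^2/\beta$. Let $q=\Pr(X\ge\beta\mid\mathcal F_n)$. If $n<2^K$, stopping is optimal, so $R(n)=m(n)\ge T\beta q/D$. Hence
$$q\le\hat\kappa\lambda_n^2e^{-\lambda_n}.$$
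This bound is trivial when $n=2^K$.

The standard normal distribution function satisfies $\Phi(-x)\ge e^{-x^2}/C$, so $e^{-u^2/2}\le Ce^{(b+1)^2/2}\Phi(-u-b-1)^{1/4}$. Average this over the non-Gaussian part of $X$ and apply Jensen's inequality. For $x\ge-b\beta$,
$$f_n(x)\le C\beta^{-1}e^{(b+1)^2/2}q^{1/4}.$$
Therefore
$$\int_{-b\beta}^0v^2\psi_1f_n\le\hat\kappa\,\beta^{-1}e^{-\lambda_n/6}\le\hat\kappa\,(n+1)^{2/3}T^{-1/6}.$$
The event $\{\tau^*<N\}$ belongs to $\mathcal F_{\tau^*}$, so the contribution is $\lesssim E[\kappa^CN^{2/3}]\,T^{-1/6}$. Bound $N$ by the sum of the round lengths, and use subadditivity and (12). The result is $\lesssim\sum_kd_k^C2^{-d_k/6}\lesssim1$. □

### 5.5. AUDIT Attains the Local Risks

Fix a decisive round $k$, drop its index, and take $i\notin\pi$. Let $\xi$ be the sum of the estimation errors in $g^\pi$, $h^\pi$ (in span) and $u^\pi$ (in sup norm, maximized over target states). It bounds the errors in $X_i^\pi$ and in the denominator of $L_i^\pi$, whatever the row $\mu_i$.

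Let $\mathcal A$ be the event $\xi\le\xi_0$, where $\xi_0=\Lambda^{1/2}2^{-k/2}=\Lambda^{-7/2}/y$. Since $\Lambda^{1/2}\ge Q^3d^2$, the argument for (10) gives, conditionally on $\mu$ and on reaching round $k$,
$$\|\xi\|_p\le\kappa^C2^{-k/2},\qquad \Pr(\mathcal A^c)\le\kappa^C2^{-4d}. \tag{13}$$

Let $\nu$ be the final count of $i$, and write $E'=E[\,\cdot\mid\mathcal F_{N_i}]$. Let
$$\mathcal R=E'\big[(X_i^\pi)^-(\nu-N_i)+TL_i^\pi1\{\nu<M\}\big]$$
be the true risk of the audit.

**Lemma 5.9** (Estimated Local Problems). *We have*
$$R^M(N_i)\le E'[\kappa^C]\,d\Lambda y,\qquad E'[(X_i^\pi)^-(\nu-N_i)]\le E'[\kappa^C](1+\xi)^2d\Lambda y+\xi M .$$
*On $\mathcal A$, also $\mathcal R-R^M(N_i)\le E'[\kappa^C]\,dy/\Lambda+2$.*

*Proof.* The first bound is (7). For the second, apply (7) to the estimated problem; the sampling costs of the two problems differ by at most $\xi M$.

For the third, let $\hat m$ be the estimated stopping penalty. On $\mathcal A$,
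$$|m-\hat m|\le T\xi_0\Pr(X>-\xi_0\mid\mathcal F_n)+\xi_0Dm .$$
Let $Z$ be standard normal and $u\ge-d$. The Gaussian hazard bound and Markov's inequality give
$$\Phi(u+1/d)\le e^4\Phi(u-1/d)\le e^4d\,E(Z+u)^+ .$$
For $u<-d$, we have $\Phi(u+1/d)\le e^{1-d^2/2}$. Moreover, $\xi_0/\beta_n\le2\Lambda^{-5/2}\le1/d$ for $n<M$. Conditioning on the non-Gaussian part of $X$, we get
$$|m-\hat m|\le\Lambda^{-2}m+T\xi_0e^{1-d^2/2}\le\Lambda^{-2}m+Q^Cy/\Lambda ,$$
where we used $T\le2^{k+d}$. The same holds with $m$ and $\hat m$ exchanged, and $\xi_0M\le y/\Lambda$.

So any rule's risk in either problem is at most $1+\Lambda^{-2}$ times its risk in the other, plus $Q^Cy/\Lambda$. Apply this to the audit rule and to the truly optimal rule, and use the first bound. □

*Proof of Theorem 5.1.* By (1) and Lemma 5.6, it suffices to prove
$$\mathrm{Reg}(\mathrm{AUDIT})\le\sum_i\rho_i+Q^C. \tag{14}$$
Gaps are nonnegative, so we may charge Stages 1 and 2 in full. Stage 1 costs $\sum_iX_i^-N_i$.

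Suppose round $k$ is the first decisive round. Stage 2 has expected length at most $2QM$. Telescoping $h-h^\pi$ bounds its expected cost by that of
$$\sum_{i\notin\pi}(X_i^\pi)^-(\nu_i-N_i)+2QM(g-g^\pi)+\kappa^C .$$

Following $\pi$ forever costs at most $T(g-g^\pi)+\kappa^C$. If $g>g^\pi$, let $i$ have the largest advantage, so that $g-g^\pi\le X_i^\pi\le DL_i^\pi$. If moreover $\pi=\pi^{-i}$ and $X_i\le c_i$, then Lemma 5.3(b) gives $g-g^\pi=L_i^\pi$. Hence, whenever AUDIT commits to $\pi$,
$$T(g-g^\pi)\le\sum_{i\notin\pi}TL_i^\pi\,1\{\nu_i<M\}\Big(1+D\,1\{\pi\ne\pi^{-i}\text{ or }X_i>c_i\}\Big). \tag{15}$$
Each pair of $\pi$ was played at least $2^k$ times in round $k$, so also
$$2^k(g-g^\pi)\le J_k. \tag{16}$$

Call a cost *minor* if its expectation is $\lesssim d_k^{-2}$. Minor costs sum over $k$ to $\lesssim1$. By (12), a cost is minor if its conditional expectation, given $\mu$ and that round $k$ is reached, is at most $\kappa^Cyd^{-3}$. We go through the terms.

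*Travel.* The term $2QM(g-g^\pi)$ vanishes off $\mathcal E_k$. It is minor by (16), Lemma 5.7(a,c) and Cauchy–Schwarz.

*Inaccurate estimates.* Off $\mathcal A$, committing costs at most $2^dJ_k$ by (16), and Lemma 5.9 bounds the sampling cost. Both are minor by (13) and Cauchy–Schwarz.

*Wrong reference policy.* If $i\notin\pi$ and $\pi\ne\pi^{-i}$, then $\pi\ne\pi^*$, so $\mathcal E_k$ holds. On $\mathcal A$, such a pair costs at most $(1+D)\mathcal R$. This is minor by Lemmas 5.9 and 5.7(c). Here and below, $E'[\kappa^C]$ may be replaced by $\kappa^C$, because $\xi$ and the event $\{\pi=\pi^{-i}\}$ are $\mathcal F_{N_i}$-measurable.

*Main term.* On $\mathcal A\cap\{\pi=\pi^{-i}\}$, pair $i$ costs
$$\mathcal R+D\,E'\big[m(\nu;(c_i,\infty))1\{\nu<M\}\big].$$
Lemma 5.9 bounds $\mathcal R$ by $R_i(N_i)+2$ plus a minor cost. For the other term, use
$$m(\nu;(c_i,\infty))\le\big(m(\nu)-R^M(\nu)\big)+\big(R_i(\nu)-m(\nu;[0,c_i])\big)^+ .$$
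By the optimality equation, the first bracket contributes at most $\mathcal R-R^M(N_i)$. The second is negligible by Lemma 5.5(a). That lemma is applied once, to the final count of $i$, and covers all $k$ together. Likewise, the additive constants are paid only in the first decisive round.

*Restarts.* A restart costs $\kappa^C\psi_5(\Delta_{\min})\le\kappa^C\sqrt T$. If no round is decisive, Lemma 5.7(b) and (2) give a contribution $\lesssim\sqrt T\delta_K\lesssim1$.

Next consider a restart after a decisive round $k$ on $\mathcal E_k$. Splitting at $\Delta_{\min}=2^{-k/2}$ and using (2) and (12) gives
$$E[\kappa^C\psi_5(\Delta_{\min})1\{\text{round }k\text{ is reached}\}]\lesssim d^C.$$
Lemma 5.7(c), with $p$ large, makes this cost minor.

Finally, let $F$ be the event of a restart after a decisive round $k$, off $\mathcal E_k$. On $F$ we have $\pi=\pi^*$ and $\Delta_{\min}\ge1/y$, so the restart costs at most $\kappa^Cd^5y$. Also some $i\notin\pi$ reached the cap, so
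$$\Delta_iN_i1\{\Delta_i\ge1/y\}+(X_i^\pi)^-(\nu_i-N_i)\ge\Lambda^2y .$$
On the event that round $k$ is the first decisive round, the left side has expectation $\lesssim\delta_k\,d\Lambda y$. For its first term this follows from Lemma 5.7(a,b), Cauchy–Schwarz and (2). For its second it follows from Lemma 5.9, (12) and (13).

Markov's inequality gives $\Pr(F)\lesssim\delta_kd/\Lambda$. By Cauchy–Schwarz and (12), the cost on $F$ is
$$\lesssim d^5y\,\delta_k(d/\Lambda)^{1/2}\lesssim d^{-2}.$$

Adding all the terms,
$$\mathrm{Reg}(\mathrm{AUDIT})\le\sum_iE[X_i^-N_i+R_i(N_i)]+Q^C .$$
Lemma 5.8 now gives (14). □

## 6. Conclusion

Under (A1) and (A2), Bayes-optimal exploration separates into one stopping problem per state-action pair, at a total cost that does not grow with the horizon. This extends the decoupling in Gittins' theorem, up to an additive constant, to finite horizons and to MDPs with unknown transitions. It also shows that the local viewpoint behind BOLT can give a guarantee from the first step.

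The result has limits. The exponent $C$ is large and has not been optimized. The proof uses the Gaussian reward component to smooth the posterior, so it does not cover the known-reward setting in which BOLT was analyzed. It also does not cover MDPs with traps. The running time is exponential in the number of uncertain transition probabilities per pair; a closed-form stopping rule with the same guarantee would remove this dependence.
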